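# On Instance-Optimal Differentially Private Frequent Itemsets Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long transactions make frequent itemsets hard to mine privately, and the standard remedy is to truncate them. This remedy appears circular, because the items worth keeping depend on the itemsets being sought. It is also unclear whether another method could succeed where truncation fails. We settle both questions for $(\epsilon,\delta)$-differential privacy. We give one algorithm that, on every database, competes with the best truncation chosen with full knowledge of the data. Conversely, if a database has no good truncation, then no private algorithm is useful on all of its small perturbations, even an algorithm designed for that database. Thus a single combinatorial parameter determines which databases can be mined privately, and our algorithm is instance-optimal. The bounds match up to factors polynomial in the itemset cardinality, the inverse accuracy and logarithms. They do not depend on the length of the transactions.

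## 1. INTRODUCTION

A private mining algorithm must report the itemsets contained in at least about $\lambda$ transactions while hiding each individual transaction. Zeng, Naughton and Cai [23] proved that this is hard in the worst case and traced the difficulty to long transactions. They proposed to cut each transaction down to a few items before adding noise. Bounding contributions in this way is now standard in private data analysis.

Their work raises two questions. First, they observe that an ideal truncation would keep just the items that support the frequent itemsets, which are unknown. They call this a paradox and address it with a heuristic. Can a private algorithm provably compete with the ideal truncation? Second, they leave open what to do when most transactions are long. Which such databases can be mined privately by any method?

We answer both questions with one parameter. Call an itemset *borderline* if its support is close to $\lambda$. The *truncation number* $\ell(\tau)$ of a database $\tau$ is the smallest length to which its transactions can be cut while nearly preserving the support of every borderline itemset. The cuts may depend on the entire database. Informally, our main result is the following.

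> Private mining at threshold $\lambda$ is possible on $\tau$ and its small perturbations if and only if $\ell(\tau)\lesssim(\epsilon\lambda)^2$. One algorithm succeeds on all such databases.

Theorem 5 is the precise statement. For itemsets of cardinality at most $k$ and relative margin $\alpha$, the two directions differ, in both the privacy parameter and the accuracy, by factors polynomial in $k$, $1/\alpha$ and logarithms.

The strongest earlier guarantees we know of come from general query release. One requires $(\epsilon\lambda)^2$ to exceed the length of the longest transaction [16]. Another requires it to exceed the number of borderline itemsets in a transaction [8, 19]. Up to the factors above, our condition is weaker than both, and the gap can be arbitrarily large. Our lower bound shows that no substantially weaker condition exists.

Two ideas drive the proofs. The algorithm never computes a truncation. It runs an online learner that is corrected only on borderline itemsets, and the ideal truncation appears only as the comparator in the learner's mistake bound. The lower bound shows that a database with no good truncation contains many itemsets whose supports can be changed independently by deleting single items.

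Section 2 fixes notation, and Section 3 gives the lower bound. Section 4 presents the algorithm in a form that suffices for 1-itemsets, and Section 5 extends it to $k$-itemsets. Section 6 combines the bounds. Sections 7 and 8 cover related work and conclusions. The full proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Frequent Itemsets Mining

A database $\tau=\langle t_1,t_2,\ldots\rangle$ is a finite list of subsets of the alphabet $\mathcal I=\{1,\ldots,n\}$. Let $\mathcal Q$ be the family of non-empty itemsets of cardinality at most $k$, and let $Q=|\mathcal Q|\le n^k$. The support $\mathrm{supp}_\tau(S)$ is the number of transactions containing $S$.

The threshold $\lambda$ and a size bound $m$ are public. Privacy will hold for databases of every size, and utility for those with at most $m$ transactions. Throughout, $n,m\ge2$, $0<\epsilon\le1$ and $0<\alpha,\delta,\eta\le 1/4$. We write

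$$\Lambda=\ln\frac{nm}{\delta\eta},\qquad J=\lfloor\log_2Q\rfloor+1=O(k\Lambda),\qquad Z=\lfloor\log_2m\rfloor+1=O(\Lambda).$$

### 2.2 Differential Privacy

Two databases are *neighbors* if one is obtained from the other by adding a transaction.

**DEFINITION 1.** *(Differential privacy [12]): An algorithm $f$ is $(\epsilon,\delta)$-differentially private if $\Pr(f(\tau)\in E)\le e^\epsilon\Pr(f(\tau')\in E)+\delta$ for all neighbors $\tau,\tau'$ and all events $E$.*

We write $\mathrm{Lap}(b)$ for a fresh random variable with density $e^{-|x|/b}/(2b)$.

## 3. TRADE-OFF BETWEEN PRIVACY AND UTILITY ON A GIVEN DATABASE

### 3.1 Our Utility Model

We apply the utility notion of [23] to one database at a time. We call the margin $\alpha$, since $\delta$ is a privacy parameter here.

**DEFINITION 2.** *(Usefulness): An output is $\alpha$-approximate at threshold $\lambda$ if it contains every $S\in\mathcal Q$ with support above $(1+\alpha)\lambda$ and no itemset with support below $(1-\alpha)\lambda$. An algorithm is $(\alpha,\eta)$-useful on $\tau$ if its output on $\tau$ is $\alpha$-approximate with probability at least $1-\eta$.*

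A *truncation* of $\tau$ is any database $\tau^*$ with $t_u^*\subseteq t_u$ for all $u$. Its *length* is $\max_u|t^*_u|$. The *loss* of an itemset $S$ is $\mathrm{supp}_\tau(S)-\mathrm{supp}_{\tau^*}(S)$.

**DEFINITION 3.** *(Truncation number): An itemset $S\in\mathcal Q$ is $\alpha$-borderline if $|\mathrm{supp}_\tau(S)-\lambda|\le\alpha\lambda$. The truncation number $\ell(\tau;\alpha,\Delta)$ is the least length of a truncation in which every $\alpha$-borderline itemset has loss at most $\Delta$.*

In particular, any truncation that preserves all itemsets of support at least $(1-\alpha)\lambda$ qualifies.

**EXAMPLE 1.** *Let $\lambda\ge2$ be an integer. Take pairwise disjoint sets $C_1,\ldots,C_{3\lambda}$ of cardinality $\ell\ge k$ and $W_1,\ldots,W_\lambda$ of cardinality $w$. Form one transaction $C_g\cup W_i$ for each pair $(g,i)$. Subsets of a $C_g$ have support $\lambda$, subsets of a $W_i$ have support $3\lambda$, and all other itemsets have support at most one. Every transaction has $\ell+w$ items, each of support at least $\lambda$, and contains at least $\binom\ell k$ borderline itemsets. Yet the truncation number is at most $\ell$.*

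A constant algorithm is private and is correct on any one fixed database. A meaningful competitor must therefore also handle nearby databases. We require only those in which every support has changed slightly.

**DEFINITION 4.** *(Erosion): An $\alpha$-erosion of $\tau$ is a truncation, of any length, in which every $S\in\mathcal Q$ has loss at most $\alpha\max\{\mathrm{supp}_\tau(S),\lambda\}$.*

### 3.2 A Lower Bound for Every Database

Deleting an item from a transaction usually affects many itemsets at once. Lemma 1 shows that a large truncation number lets us isolate the effects of many deletions.

**LEMMA 1.** *Let $32J\le\Delta\le\alpha\lambda/2$, let $a=\lfloor\Delta/(32J)\rfloor$, and let $r$ be a positive integer. Suppose $\ell(\tau;\alpha,\Delta)>rJ$. Then there are a set $U$ of transaction indices and a non-empty family $\mathcal S$ of $\alpha$-borderline itemsets with the following properties. Each $S\in\mathcal S$ has $4a$ "switches" $(u,i)$, with distinct $u\in U$ and $i\in S\subseteq t_u$, and:*

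1. *The supports of the members of $\mathcal S$ differ by at most $a$.*
2. *If $(u,i)$ is a switch of $S$, no other $S'\in\mathcal S$ satisfies $i\in S'\subseteq t_u$.*
3. *Deleting $i$ from $t_u$ for any set of switches $(u,i)$ gives an $\alpha$-erosion.*
4. *$|\mathcal S|\ge ra|U|/(384k^2\lambda^2)$.*

**Proof Sketch:** We build a truncation greedily. If the construction stalls, then in each unfinished transaction most uncovered itemsets have an item that few other uncovered itemsets share. After the itemsets are sampled at a suitable rate, most of these items are not shared at all. The details are in Appendix A.1. □

Setting the switches at random embeds a fingerprinting instance in the erosions of $\tau$. This gives Theorem 1.

**THEOREM 1.** *Let $32J\le\Delta\le\alpha\lambda/2$ and $\delta\le1/(64\lambda)$. Suppose*

$$\ell(\tau;\alpha,\Delta)>J\left\lceil2^{21}(k\epsilon\lambda)^2\right\rceil .$$

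*Then there is a threshold $\lambda'\in[(1-2\alpha)\lambda,(1+\alpha)\lambda]$ at which no $(\epsilon,\delta)$-differentially private algorithm is $\big(\frac{\Delta}{256J\lambda},\frac14\big)$-useful on all $\alpha$-erosions of $\tau$.*

The algorithm in Theorem 1 may depend on $\tau$ and may take unbounded time.

## 4. FREQUENT 1-ITEMSETS MINING

### 4.1 Intuition of Levels

A noisy threshold test costs almost no privacy when the support is far from the threshold [5, 8]. When the support is close, the cost can be charged to just the transactions containing the itemset [19]. A transaction that has been charged too often is usually discarded.

Discarding does not work for us. An overcharged transaction may be negligible for most of its borderline itemsets and still be needed for others. We instead move it to a higher *level*. Each level's count passes through a dead zone, so a level that contributes little to an itemset has no influence on the test and need not pay for it. If a good truncation exists, at most half of the transactions reaching a level ever leave it. Hence $Z$ levels suffice.

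### 4.2 Our Algorithm

For a sufficiently large absolute constant $C_0$, set

$$D=\frac{\alpha\lambda}{8Z},\qquad \Delta_0=\frac D2,\qquad b=\frac{D}{2\ln(3QZ/\eta)},$$

$$c=\left\lfloor\frac{(\epsilon b)^2}{4800\,Z\ln(1/\delta)}\right\rfloor,\qquad \ell_0=\left\lfloor\frac{\alpha^4(\epsilon\lambda)^2}{C_0k^2\Lambda^9}\right\rfloor .$$

We will compete with truncations of length $\ell_0$ and loss $\Delta_0$. In Sections 4 and 5 we assume $\ell_0\ge k$, a condition on the public parameters only. It implies

$$c\ \ge\ \max\Big\{\ln\tfrac1\delta,\ \ 3\ell_0,\ \ 128(\lambda/D)^2\ln\big(m(n+1)^{\ell_0}Q^2\big)\Big\}.\tag{1}$$

Indeed, $b=\Omega(\alpha\lambda/(k\Lambda^2))$, so $c=\Omega(C_0\ell_0\Lambda^3/\alpha^2)$, while each term on the right is $O(\ell_0\Lambda^3/\alpha^2)$.

List $\mathcal Q$ as $S_1,\ldots,S_Q$ in a public order, and define

$$\mathrm{shrink}(g)=\mathrm{sign}(g)\max\{|g|-3D,\,0\}.$$

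Algorithm 1 uses a *prediction* $p_z$ for each level $z$. For 1-itemsets, all predictions can be zero.

**Algorithm 1** LEVELMINING

**Input:** database $\tau$; public parameters; a prediction rule
**Output:** a family of itemsets, or FAIL

```
 1: put every transaction at level 1 with no charges; R = ∅
 2: for j = 1 to Q do
 3:    for z = 1 to Z do
 4:       x_z = number of level-z transactions containing S_j
 5:       p_z = prediction for level z;  g_z = x_z − p_z
 6:    v = Σ_z (p_z + shrink(g_z));  v' = v + Lap(b)
 7:    verdict = HIGH if v' > λ + b, LOW if v' < λ − b, else MID
 8:    if the verdict is HIGH then add S_j to R
 9:    if the verdict is MID then for z = 1 to Z do
10:       g'_z = g_z + Lap(b)
11:       if |g'_z| > 2D then
12:          flag level z with the sign of g'_z
13:          charge every level-z transaction containing S_j
14:    move each transaction with c charges up one level and clear
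       its charges; a transaction leaving level Z retires
15: if (number of retired transactions) + Lap(b) > D then return FAIL
16: return R
```

The *transcript* consists of the verdicts, the signed flags and the outcome of line 15. A prediction rule may be any function of the preceding transcript.

**THEOREM 2.** *For every prediction rule, Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

Call a run *quiet* if every Laplace draw has absolute value at most $D/2$. There are at most $3QZ$ draws, so a run is quiet with probability at least $1-\eta$. Lemma 2 shows that a quiet run never returns a wrong answer, even on a database with no good truncation.

**LEMMA 2.** *In a quiet run on any database, the output is either FAIL or $\alpha$-approximate. It is not FAIL if no transaction retires. Until a transaction retires, every itemset with verdict MID is $\alpha$-borderline.*

**THEOREM 3.** *Let $\tau$ have at most $m$ transactions. Suppose it has a truncation in which every $\alpha$-borderline itemset has loss at most $\Delta_0$, and each truncated transaction contains at most $\ell_0$ of those itemsets. Then Algorithm 1 with zero predictions is $(\alpha,\eta)$-useful on $\tau$.*

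This version runs in time polynomial in $Q$ and $m$. For $k=1$, its hypothesis follows from $\ell(\tau;\alpha,\Delta_0)\le\ell_0$.

## 5. FROM 1-ITEMSETS TO K-ITEMSETS

### 5.1 Challenges

A transaction of length $\ell$ can contain $\binom\ell k$ borderline itemsets. To match Theorem 1, we must pay for its items and not for its itemsets. Private multiplicative weights [18] achieves such a saving by learning a synthetic database, but two obstacles arise here.

First, its cost grows with the logarithm of the universe size, and hence with the length of the original transactions. We run it over *short* transactions only. A database of short transactions may be a very poor model of $\tau$. However, we correct the model only after a MID verdict, and on those itemsets the ideal truncation fits the data.

Second, the population of a level changes during the run. We handle this by giving each synthetic transaction an arrival time and a departure time. In hindsight, the whole history of a level is then one fixed database.

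### 5.2 Our Algorithm

Let $X$ be the set of triples $(t,j_1,j_2)$ with $t\subseteq\mathcal I$, $|t|\le\ell_0$ and $1\le j_1\le j_2\le Q$. Let

$$X_j=\{(t,j_1,j_2)\in X:\ S_j\subseteq t,\ j_1\le j\le j_2\}.$$

**Algorithm 2** is Algorithm 1 with the following prediction rule, where $\gamma=D/(8\lambda)$.

1. Each level $z$ keeps weights $\mu_z$ on $X$, all initially $1/|X|$.
2. At step $j$, its prediction is $p_z=\mu_z(X_j)$, the total weight of $X_j$.
3. If level $z$ is flagged with sign $\sigma$ at step $j$, its weights on $X_j$ are multiplied by $e^{\sigma\gamma}$. The weights are not renormalized.

The weights depend only on the transcript, so Theorem 2 and Lemma 2 apply.

**THEOREM 4.** *Algorithm 2 is $(\alpha,\eta)$-useful on every database $\tau$ with at most $m$ transactions and $\ell(\tau;\alpha,\Delta_0)\le\ell_0$.*

In other words, a truncation of length $\ell\ge k$ is matched once $\lambda$ is a sufficiently large multiple of $k\sqrt\ell\,\Lambda^{4.5}/(\alpha^2\epsilon)$. The curator does not have to choose a truncation length.

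## 6. INSTANCE-OPTIMAL FREQUENT ITEMSETS MINING

Combining Theorems 1 and 4 gives our main result.

**THEOREM 5.** *There is an absolute constant $C$ such that the following holds. Put*

$$K=\frac{Ck^3\Lambda^5}{\alpha^2},\qquad \alpha'=\frac{\alpha}{Ck\Lambda^2}.$$

*Let $\lambda\ge K/\epsilon$, and let $\tau$ be any database with at most $m$ transactions.*

1. *Suppose that at each threshold in $[(1-2\alpha)\lambda,(1+\alpha)\lambda]$, some $(\epsilon/K,\frac1{64\lambda})$-differentially private algorithm, which may depend on $\tau$, is $(\alpha',\frac14)$-useful on all $\alpha$-erosions of $\tau$. Then $\ell(\tau;\alpha,\Delta_0)\le\ell_0$, and Algorithm 2 is $(\alpha,\eta)$-useful on $\tau$.*
2. *If $\ell(\tau;3\alpha,\Delta_0)\le\ell_0$, then Algorithm 2 is $(\alpha,\eta)$-useful on all $\alpha$-erosions of $\tau$.*

### 6.1 Discussion

**Classes of databases.** A class closed under deleting items contains the erosions of its members. So, with the losses stated in Theorem 5, such a class can be mined privately exactly when its members have small truncation numbers. Algorithm 2 mines all these classes without being told which one it faces.

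**All cardinalities.** Suppose $N$ itemsets of any cardinality have support at least $(1-\alpha)\lambda$. Their non-empty subsets do too, so none has more than $\log_2(N+1)$ items. Given a public bound on $N$, our factors of $k$ are therefore polylogarithmic in that bound.

**The need for $\delta>0$.** The algorithms of [23] have $\delta=0$, and Theorem 5 has no analogue in that model. For each $t\subseteq\mathcal I$, consider $\lceil2\lambda\rceil$ copies of $t$. The truncation number is zero, and a constant algorithm satisfies the hypothesis of part 1. These $2^n$ databases have disjoint correct outputs, and each is within $\lceil2\lambda\rceil$ additions of the empty database. As in the packing argument of [23], an $(\epsilon,0)$-private algorithm useful on all of them needs $\frac34\,2^ne^{-\epsilon\lceil2\lambda\rceil}\le1$. This forces $\lambda=\Omega(n/\epsilon)$.

**Limitations.** Algorithm 2 takes time polynomial in $m$ and $n^{\ell_0}$. For $k=1$, Theorem 3 lets us replace it in Theorem 5 by a polynomial-time algorithm, but for $k\ge2$ our optimality result is information-theoretic. The competitor is held to a finer margin as well as to a smaller privacy parameter. We have not optimized the constants or the logarithms.

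## 7. RELATED WORK

Zeng, Naughton and Cai [23] introduced transaction truncation for this problem and posed the questions studied here. Other approaches include top-$k$ selection [4], basis sets [21] and large-margin selection [7]. For substrings, Bernardini et al. [3] give near-optimal worst-case bounds in terms of document length. None of these works characterizes the databases on which mining is possible.

The closest upper bound is PREM, by Ghazi et al. [16]. It combines private multiplicative weights [18] with individual charging, and processes the data in logarithmically many rounds to obtain relative error. Applied to transactions of length at most $\ell_{\max}$, it needs a threshold of about $k\sqrt{\ell_{\max}}/(\alpha^2\epsilon)$, up to logarithms. Theorem 4 replaces $\ell_{\max}$ by the truncation number. Recent query release results for $\delta=0$ [15, 24] give additive errors that grow with the database size and the universe.

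We borrow several tools. The three-way threshold test is due to Bun, Steinke and Ullman [5], and individual charging to Kaplan, Mansour and Stemmer [19]. Our privacy proof is a self-contained instance of the target-charging technique of Cohen and Lyu [8]. The unnormalized entropy potential is standard in online learning [20]. The last step of the lower bound is the fingerprinting argument [5, 6, 13]. Our contributions are the truncation number, the levels with dead zones, the use of an unknown truncation as a comparator, and Lemma 1.

Work on contribution bounding competes with the best common cap for a sum or histogram [1, 11, 22]. Work on set union chooses weights for individual items [9, 17]. Our benchmark chooses a separate subset of every transaction and must preserve overlapping itemsets. Neighborhood-based instance optimality has been studied for other estimation problems [2, 10, 14]. Erosions are similar in spirit to the subset neighborhoods of [10] and the multiplicative neighborhoods of [14].

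## 8. CONCLUSION

Up to the factors in Theorem 5, truncation describes the full power of private frequent itemsets mining. If a good truncation exists, a private algorithm can benefit from it without finding it. If none exists, every private algorithm fails on some nearby database.

Two questions remain. We do not know whether an algorithm running in time polynomial in $Q$ and $m$ can be instance-optimal for $k\ge2$. We also do not know whether the gap between the margins $\alpha$ and $\alpha'$ can be reduced to a constant.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

**Step 1: a greedy truncation.** Maintain sets $t_u^*\subseteq t_u$, initially empty, and a family $\mathcal B$, initially all $\alpha$-borderline itemsets. Let

$$H_u=\{S\in\mathcal B:\ S\subseteq t_u,\ S\not\subseteq t_u^*\}.$$

Apply the following rules for as long as possible.

- If some $S\in\mathcal B$ belongs to at most $\Delta$ of the families $H_u$, remove it from $\mathcal B$.
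- If $H_u\neq\emptyset$, and adding at most $r$ items of $t_u$ to $t_u^*$ would remove at least half of $H_u$, add those items.

Each $H_u$ starts with at most $Q$ members and never grows. The second rule thus applies at most $J$ times to each $u$, so $|t_u^*|\le rJ$. An itemset removed by the first rule has final loss at most $\Delta$. Since $\ell(\tau;\alpha,\Delta)>rJ$, the process stops with $\mathcal B\ne\emptyset$. At that point $\sum_u|H_u|>\Delta|\mathcal B|$.

Fix $u$ with $H_u\ne\emptyset$. Call an item of $t_u\setminus t_u^*$ *heavy* if it lies in more than $k|H_u|/r$ members of $H_u$, and *light* otherwise. There are fewer than $r$ heavy items. As the second rule does not apply, adding all of them would remove less than half of $H_u$. Hence more than half of the members $S$ of $H_u$ contain a light item. For each such $S$, fix one light item $i$ and call $(u,i)$ a *handle* of $S$.

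**Step 2: choosing a scale.** Group the indices with $H_u\ne\emptyset$ into at most $J$ classes according to $\lfloor\log_2|H_u|\rfloor$. Count handles separately for each itemset. Let $U$ be the class with the most handles, say $E$ of them, and let $h\le|H_u|<2h$ on $U$. Then

$$E\ge\frac{\Delta|\mathcal B|}{2J}\qquad\text{and}\qquad E\ge\frac{h|U|}2 .$$

Itemsets with fewer than $\Delta/(4J)$ handles in $U$ account for at most $E/2$ handles. A borderline itemset has at most $2\lambda$ handles. So at least $h|U|/(8\lambda)$ itemsets each have at least $\Delta/(4J)\ge8a$ handles in $U$.

Their supports are covered by at most $3\alpha\lambda/a$ intervals of length $a$. The most popular interval gives a family $\mathcal C$ with

$$|\mathcal C|\ge\frac{ah|U|}{24\alpha\lambda^2}.$$

Retain exactly $8a$ handles in $U$ for each member of $\mathcal C$.

Put $d=2kh/r$. If $(u,i)$ is a retained handle, then $i\notin t_u^*$, so every $S'\in\mathcal C$ with $i\in S'\subseteq t_u$ lies in $H_u$. As $i$ is light, there are at most $d$ such itemsets. In particular, $d\ge1$.

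**Step 3: sampling.** Sample each member of $\mathcal C$ independently with probability $\rho=\alpha/(4kd)$. A handle $(u,i)$ of $S$ is *blocked* if another sampled $S'$ has $i\in S'\subseteq t_u$. A sampled itemset *survives* if at least $4a$ of its handles are unblocked.

Condition on a given $S$ being sampled. Each of its handles is blocked with probability at most $\rho d\le1/16$. By Markov's inequality, $S$ survives with probability at least $7/8$.

For $T\in\mathcal Q$, let $Y_T$ count the handles $(u,i)$ of sampled itemsets with $i\in T\subseteq t_u$. The itemset $S$ contributes at most $8a$. The remainder $Y'_T$ is a sum of independent terms in $[0,8a]$, and

$$\mathbb E\,Y_T'\le\rho\,kd\cdot\mathrm{supp}_\tau(T)=\tfrac\alpha4\,\mathrm{supp}_\tau(T).$$

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{Y'_T/(8a)}\le e^{2\mathbb EY'_T/(8a)}$. Thus, except with probability $1/(4Q)$,

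$$Y_T\le\tfrac\alpha2\,\mathrm{supp}_\tau(T)+8a(1+\ln 4Q)\le\alpha\max\{\mathrm{supp}_\tau(T),\lambda\}.\tag{2}$$

The last step uses $1+\ln4Q\le4J$ and $32aJ\le\Delta\le\alpha\lambda/2$.

So, given that $S$ is sampled, with probability at least $1/2$ it survives and (2) holds for every $T$. Summing over $S$, there is an outcome in which (2) holds for every $T$ and the number of survivors is at least

$$\frac{\rho|\mathcal C|}2\ge\frac{ra|U|}{384k^2\lambda^2}>0.$$

Let $\mathcal S$ be these survivors, and take $4a$ unblocked handles of each as its switches. Properties 1, 2 and 4 hold by construction. Deleting any set of switches gives $T$ a loss of at most $Y_T$, which proves property 3. □

### A.2 Proof of Theorem 1

Apply Lemma 1 with $r=\lceil2^{21}(k\epsilon\lambda)^2\rceil$. Let $N=|\mathcal S|$, let $s_0$ be the smallest support in $\mathcal S$, and put $\lambda'=s_0-3a/2$. This threshold lies in the stated range. Suppose some $(\epsilon,\delta)$-private algorithm is useful at $\lambda'$, with the stated parameters, on all $\alpha$-erosions.

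For each $S\in\mathcal S$, draw $\beta_S$ independently and uniformly from $[0,1]$. Keep each switch of $S$ independently with probability $\beta_S$, and delete it otherwise. Let $x_{u,S}$ indicate that the switch of $S$ in transaction $u$ is kept. Run the algorithm on the resulting erosion. Let $f_S=1$ if $S$ is reported and $f_S=-1$ otherwise. Define

$$\Gamma_u=\sum_{S\text{ with a switch in }u}f_S\,(x_{u,S}-\beta_S).$$

**Utility makes the sum large.** The variable $W_S=\sum_ux_{u,S}-2a$ is uniform on $\{-2a,\ldots,2a\}$. By property 2, the new support of $S$ is $\mathrm{supp}_\tau(S)-2a+W_S$. By property 1, this is at least $\lambda'+a/2$ when $W_S\ge a$, and at most $\lambda'-a/2$ when $W_S\le-a$. The allowed margin is

$$\frac{\Delta\lambda'}{256J\lambda}<\frac{\Delta}{128J}\le\frac a2 .$$

Hence, given a database with $|W_S|\ge a$, the sign $f_S$ agrees with that of $W_S$ with probability at least $3/4$.

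Given the database, $\beta_S$ is independent of the output and has mean $(W_S+2a+1)/(4a+2)$. Therefore

$$\mathbb E\Big[f_S\sum_u(x_{u,S}-\beta_S)\Big]=\frac{\mathbb E[f_SW_S]}{2a+1}\ge\frac{\frac12\cdot3a(a+1)-a(a-1)}{(2a+1)(4a+1)}\ge\frac1{16}.$$

Here $3a(a+1)$ and $a(a-1)$ are the sums of $|w|$ over $a\le|w|\le2a$ and over $|w|<a$. It follows that $\sum_u\mathbb E\,\Gamma_u\ge N/16$.

**Privacy makes it small.** Let $w_u$ be the number of switches in transaction $u$. Define $\Gamma'_u$ like $\Gamma_u$, but using the output on the database with transaction $u$ removed. Given all the $\beta_S$, this output is independent of the bits $x_{u,S}$. So $\mathbb E\,\Gamma'_u=0$ and $\mathbb E(\Gamma'_u)^2\le w_u/4$. The positive and negative parts of $\Gamma_u'$ thus have the same expectation, which is at most $\sqrt{w_u}/4$.

Fix the database and the $\beta_S$. The positive and negative parts of $\Gamma_u$ are then functions of the output with values in $[0,w_u]$. Applying privacy to each and averaging gives

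$$\mathbb E\,\Gamma_u\le(e^\epsilon-e^{-\epsilon})\frac{\sqrt{w_u}}4+2\delta w_u\le\epsilon\sqrt{w_u}+2\delta w_u .$$

We have $\sum_uw_u=4aN$ and $4a\delta\le1/64$. By the Cauchy–Schwarz inequality,

$$\frac N{16}\le\epsilon\sqrt{4aN|U|}+\frac N{32},$$

so $N\le4096\,\epsilon^2a|U|$. Property 4 now gives $r\le384\cdot4096\,(k\epsilon\lambda)^2<2^{21}(k\epsilon\lambda)^2$, a contradiction. □

### A.3 Proof of Theorem 2

We first prove an auxiliary lemma.

**LEMMA 3.** *Let $P,P'$ be positive distributions on a finite set, and suppose $\xi=\ln(P/P')$ satisfies $|\xi|\le\theta\le1/2$. Then $\mathbb E_P\,\xi^2\le5\theta^2(1-P(o))$ for every outcome $o$.*

PROOF. Put $q=1-P(o)$. If $q\ge1/4$, the claim is immediate. Otherwise $|P(o)-P'(o)|\le(e^\theta-1)q\le2\theta q$, and both probabilities are at least $1/2$. So $|\xi(o)|\le4\theta q$, and $\mathbb E_P\,\xi^2\le\theta^2q+16\theta^2q^2\le5\theta^2q$. □

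Put $L=\ln(1/\delta)$, $\theta=1/b$, $\nu=2L/\epsilon\ge1$ and $\kappa=600\nu^2\theta^2$. The definition of $c$ gives $2Zc\kappa\le L$. Since $c\ge L$ by (1), we have $\kappa\le1$. Hence $\nu\theta\le1/24$, and $D\ge b\ge24$.

Fix neighbors, in either order, that differ in a transaction $t$. Let $P,P'$ be the two distributions of the transcript. All expectations below are under $P$. The level and charges of a transaction are determined by its contents and the transcript. We can therefore track them for $t$ whether or not it is present.

Fix the transcript before step $j$. Let $\xi$ be the log-likelihood ratio of the outcome of this step, let $\chi$ indicate that $t$ is charged, and let $q=\mathbb E\chi$. We claim that

$$|\xi|\le2\theta\qquad\text{and}\qquad\mathbb E\,\xi^2\le50\theta^2q.\tag{3}$$

If $t$ has retired or $S_j\not\subseteq t$, then $\xi=0$. Otherwise let $z$ be the level of $t$. Only $g_z$ differs between the two runs. It differs by one, so $v$ differs by at most one.

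Write $\xi=\xi_1+\xi_2$, where $\xi_1$ comes from the verdict and $\xi_2$ from the flag test at level $z$. Set $\xi_2=0$ if the verdict is not MID. Each has absolute value at most $\theta$. Let $\pi$ be the probability of MID, and let $\phi$ be the probability that $z$ is flagged given MID. Then $q=\pi\phi$.

Lemma 3, with $o$ the outcome "no flag", gives $\mathbb E\,\xi_2^2\le5\theta^2\pi\phi$.

If $v$ is the same in both runs, then $\xi_1=0$. If not, then $|g_z|\ge3D-1\ge2D$ in both runs, so $\phi\ge1/2$. Suppose $v\ge\lambda$ under $P$; the other case is symmetric. The Laplace density gives $P(v'<\lambda)=e\cdot P(\mathrm{LOW})$, so $P(\mathrm{LOW})\le\pi$. Lemma 3, with $o=\mathrm{HIGH}$, gives

$$\mathbb E\,\xi_1^2\le10\theta^2\pi\le20\theta^2\pi\phi.$$

Now (3) follows from $\xi^2\le2\xi_1^2+2\xi_2^2$. Line 15 also satisfies (3), if we treat it as one more step with $\chi=1$.

Next we use $e^x\le1+x+x^2$ for $|x|\le1$. From $\mathbb E\,e^{-\xi}=1$ we get $\mathbb E\,\xi\le\mathbb E\,\xi^2$, and thus $\mathbb E\,e^{\nu\xi}\le1+100\nu^2\theta^2q$. Since $e^{\nu\xi}\ge1/e$ and $1-e^{-\kappa}\ge\kappa/2$,

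$$\mathbb E\,e^{\nu\xi-\kappa\chi}\le1+100\nu^2\theta^2q-\frac{\kappa q}{2e}\le1 .$$

Iterate this conditional inequality over all steps. Every transcript has $\sum\chi\le Zc+1\le2Zc$, so the total log-likelihood ratio $\Xi$ satisfies $\mathbb E\,e^{\nu\Xi}\le e^{2Zc\kappa}\le e^L$. By Markov's inequality, $P(\Xi>\epsilon)\le e^{L-\nu\epsilon}=\delta$. Thus $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. The output is a function of the transcript, which completes the proof. □

### A.4 Proof of Lemma 2

For every prediction, $|p_z+\mathrm{shrink}(g_z)-x_z|\le3D$. If $s$ transactions have retired before step $j$, a quiet run therefore has

$$|v'-\mathrm{supp}_\tau(S_j)|\le3DZ+D/2+s.$$

Also $b\le D/2$ and $\alpha\lambda=8DZ$.

If the output is not FAIL, then $s\le3D/2$ throughout, and the error is at most $5DZ$. Supports above $(1+\alpha)\lambda$ then get the verdict HIGH, and supports below $(1-\alpha)\lambda$ do not. If no transaction retires, the quantity tested in line 15 is at most $D/2$. Finally, if $s=0$ and the verdict is MID, then $|\mathrm{supp}_\tau(S_j)-\lambda|\le3DZ+D\le\alpha\lambda$. □

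### A.5 Proofs of Theorems 3 and 4

Fix a quiet run and a truncation $\tau^*$ as in the hypothesis. By Lemma 2, it suffices to show that no transaction retires. Suppose one does, and stop the run at the end of the first step in which this happens. Every MID itemset in the stopped run is $\alpha$-borderline.

Let $U_z$ be the set of transactions that are at level $z$ at the start of some step of the stopped run. We will prove that

$$\text{the number of charges made at level } z \text{ is at most } c|U_z|/2.\tag{4}$$

Then at most $|U_z|/2$ transactions leave level $z$. By induction, at most $m/2^Z<1$ transactions retire, a contradiction.

Fix $z$ with $M=|U_z|\ge1$. At step $j$, let $x_z^*$ count the level-$z$ transactions with $S_j\subseteq t_u^*$. If level $z$ is flagged with sign $\sigma$, then $S_j$ is borderline and the noise is at most $D/2$. Hence

$$0\le x_z-x_z^*\le D/2,\qquad x_z\le2\lambda,\qquad\sigma(x_z-p_z)\ge3D/2.\tag{5}$$

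**Theorem 3.** With $p_z=0$, (5) gives $x_z\ge3D/2$, and so $x_z\le\frac32x_z^*$. A flag makes $x_z$ charges. The sum of $x_z^*$ over all flags is at most $\ell_0M$, because each truncated transaction contains at most $\ell_0$ borderline itemsets. As $c\ge3\ell_0$, (4) follows.

**Theorem 4.** Each $u\in U_z$ is at level $z$ during an interval of steps $[j_1(u),j_2(u)]$ of the stopped run. Let $y$ be the histogram on $X$ of the $M$ triples $(t_u^*,j_1(u),j_2(u))$. Then $y(X_j)=x_z^*$ at every step $j$. The histogram depends on the whole run, which is harmless because the rest of the argument is deterministic.

Consider the potential

$$\Phi=\sum_{\omega\in X}\big(y(\omega)\ln\mu_z(\omega)-\mu_z(\omega)\big).$$

Initially $\Phi=-M\ln|X|-1$. A term with $y(\omega)>0$ is maximized at $\mu_z(\omega)=y(\omega)$, and the other terms are negative. So $\Phi\le M\ln m-M$ at all times, and its total increase is at most $M\ln(m|X|)$.

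The potential changes only when level $z$ is flagged. At a flag, put $G=\sigma(x^*_z-p_z)$. By (5), $G\ge D$ and $p_z\le2\lambda+G$. Since $\gamma=D/(8\lambda)\le1/2$, the increase is

$$\sigma\gamma x_z^*-(e^{\sigma\gamma}-1)p_z\ \ge\ \gamma G-\gamma^2(2\lambda+G)\ \ge\ \frac{\gamma D}2-2\gamma^2\lambda\ =\ \frac{D^2}{32\lambda}.$$

Hence level $z$ is flagged at most $32\lambda M\ln(m|X|)/D^2$ times. Each flag makes at most $2\lambda$ charges, for a total of at most $64(\lambda/D)^2M\ln(m|X|)$. Since $|X|\le(n+1)^{\ell_0}Q^2$, (1) gives (4). □

### A.6 Proof of Theorem 5

For $C$ large enough, the assumption $\lambda\ge K/\epsilon$ gives $\ell_0\ge k$ and $32J\le\Delta_0\le\alpha\lambda/2$. We also have

$$\alpha'\le\frac{\alpha}{4096ZJ}=\frac{\Delta_0}{256J\lambda}.$$

For part 1, apply Theorem 1 with $\Delta=\Delta_0$ and privacy parameters $(\epsilon/K,\frac1{64\lambda})$. Since $\epsilon\lambda/K\ge1$,

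$$\ell(\tau;\alpha,\Delta_0)\le2^{22}J\Big(\frac{k\epsilon\lambda}K\Big)^2=O\Big(\frac{\alpha^4(\epsilon\lambda)^2}{C^2k^3\Lambda^9}\Big).$$

This is at most $\ell_0$ for large $C$, so Theorem 4 applies.

For part 2, let $\tau^*$ witness $\ell(\tau;3\alpha,\Delta_0)\le\ell_0$, and let $\tau'$ be an $\alpha$-erosion of $\tau$. If $S$ is $\alpha$-borderline in $\tau'$, then

$$(1-\alpha)\lambda\le\mathrm{supp}_\tau(S)\le\frac{1+\alpha}{1-\alpha}\,\lambda\le(1+3\alpha)\lambda,$$

so $S$ is $3\alpha$-borderline in $\tau$. Truncate each $t'_u$ to $t'_u\cap t_u^*$. A transaction that loses $S$ in this truncation also loses it in passing from $\tau$ to $\tau^*$. Hence $\ell(\tau';\alpha,\Delta_0)\le\ell_0$, and Theorem 4 applies to $\tau'$. □
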